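# Hardness of maximizing structured stability radii over dissipative Hamiltonian representations

Claude

*Autonomous unpublished manuscript*

**Abstract.** An asymptotically stable complex matrix $A$ has many dissipative Hamiltonian (DH) representations $TAT^{-1}=J-R$. Benner, Mehrmann, Prajapati and Sharma derived formulas for two stability radii of such a representation under perturbations of $J$ and $R$ that preserve the DH structure. They proposed maximizing these radii over all representations. We show that this problem is NP-hard for both radii, even for complex diagonal matrices whose eigenvalues have multiplicity at most two. For diagonal matrices with unrestricted multiplicities, it has no fully polynomial approximation scheme unless EXP = NEXP. We also construct a matrix $A$ for which $A\oplus A$ has a strictly larger optimal radius than $A$. Finally, no algorithm computes to prescribed accuracy the supremum of the optimal radius over all numbers of identical copies, even for diagonal matrices with multiplicities at most three. All four results follow from one construction, which encodes linear matrix inequalities for orthogonal projections in a list of eigenvalues.

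**Keywords:** dissipative Hamiltonian system, structured stability radius, optimally robust representation, NP-hardness, undecidability

**MSC:** 93D09, 93B17, 68Q17, 15A60

**Novelty statement.**

- We prove complexity lower bounds for the maximization of structured stability radii over DH representations.
- We show that identical uncoupled systems can be represented more robustly together than separately, and that the best value obtainable in this way is uncomputable.
- We identify an inverse-square interaction between weakly damped eigenvalues, and show that it can simulate linear matrix inequalities with arbitrary coefficients.

## 1 Introduction

This paper concerns the choice of coordinates for a linear system $\dot x=Ax$, where $A\in\mathbb C^{n,n}$ is *stable*, that is, all its eigenvalues have negative real part. A *dissipative Hamiltonian (DH) representation* of $A$ is a pair $(J,R)$ with

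$$
TAT^{-1}=J-R,\qquad J^*=-J,\qquad R=R^*\ge 0 \tag{1.1}
$$

for some invertible $T\in\mathbb C^{n,n}$. Thus the energy matrix is normalized to $Q=I$. The admissible $T$ are those for which $X=T^*T$ satisfies the Lyapunov inequality $A^*X+XA\le0$.

The robustness of a representation is measured by the smallest perturbation of $(J,R)$ that creates a purely imaginary eigenvalue. In [5], formulas were obtained for two such distances in which the perturbed system is again DH. The radius $r^{S_i}(J,R)$ allows indefinite perturbations of $R$, and the radius $r^{S_d}(J,R)$ allows only negative semidefinite ones. Both depend strongly on the representation.

**Example 1.1.** Let $A=\operatorname{diag}(-a,-b)$ with $0<a<b$. For $J=0$ and $R=-A$, both radii equal $a$. Another representation is

$$
J=\begin{bmatrix}0&\sqrt{ab}\\-\sqrt{ab}&0\end{bmatrix},\qquad R=\begin{bmatrix}a+b&0\\0&0\end{bmatrix}.
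$$

Here $R^2+(J-i\omega I)^*(J-i\omega I)-abI$ has positive trace and determinant $\omega^2((b-a)^2+\omega^2)\ge0$. By Theorem 2.2 below, both radii equal $\sqrt{ab}$, attained at $\omega=0$ and the second unit vector. So a change of coordinates can improve them by an arbitrarily large factor.

On the basis of numerical experiments, the last example in [5, Section 5] proposes maximizing the structured radii over all representations. We denote the resulting suprema by $\rho^{S_i}(A)$ and $\rho^{S_d}(A)$.

Structured stability radii of DH systems were introduced in [17] and studied further in [2, 3, 5], and for descriptor systems in [6]. In these radii the representation is fixed. Robust representations were considered in [4]. The closest positive result is due to Mehrmann and Van Dooren [18], who maximize the passivity radius over all port-Hamiltonian realizations by bisection and a linear matrix inequality. Descriptor systems are treated in [7]. The unstructured stability radius is equally easy to maximize, see Remark 2.3. One might therefore expect a similar method for $\rho^{S_i}$ and $\rho^{S_d}$.

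We prove the following for each of these two quantities, denoted by $\rho$.

1. Deciding whether $\rho(A)$ exceeds a given rational number is NP-hard for complex diagonal $A$ with eigenvalue multiplicities at most two (Theorem 4.1).
2. There is such a matrix with $\rho(A\oplus A)>\rho(A)$ (Theorem 4.2).
3. Deciding whether $\rho(A\oplus\dots\oplus A)$ exceeds a given rational number for some number of copies is equivalent to the halting problem. This holds for complex diagonal $A$ with multiplicities at most three (Theorem 4.4).
4. Unless EXP = NEXP, one cannot approximate $\rho(A)$ to relative error $\delta$ in time polynomial in $1/\delta$ and the input length. This holds for complex diagonal $A$ with unrestricted multiplicities (Theorem 4.5).

The proofs use repeated eigenvalues and small gaps between the values to be distinguished. They do not cover matrices with simple spectrum or approximation within a fixed factor.

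Many control problems are NP-hard or undecidable, see the survey [8] and the recent results [1, 14] on static output feedback. To our knowledge, no complexity lower bound was known for the present problem. Its input is only a list of eigenvalues, with no sparsity pattern, feedback structure or family of matrices. For the third result we rely on the theorem MIP\* = RE [13, 9], and our contribution is the reduction to DH representations.

Section 2 collects definitions and known results. Section 3 contains the main construction, and Section 4 derives the four statements above.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $A^{\oplus k}$ for the direct sum of $k$ copies of $A$. All projections are orthogonal, and a *reflection* is a Hermitian unitary matrix.

The normalized trace is denoted by $\tau$, so $\tau(I)=1$. We put $\|X\|_1=\tau((X^*X)^{1/2})$ and $\|X\|_2=\tau(X^*X)^{1/2}$. For Hermitian $X$ with positive part $X_+$, let

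$$
\nu(X):=\tau(X_+)=\max\{\tau(XY):0\le Y\le I\}.
$$

The function $\nu$ is monotone and subadditive, and $\nu(X)\le\|X\|_1$. If $\tau(X)=0$, then $\|X\|_1=2\nu(X)$. For projections $P,P'$ we have

$$
\|PP'\|_2^2=\tau(PP')=\tau\big(P(P+P'-I)\big)\le\nu(P+P'-I). \tag{2.1}
$$

Inputs of algorithms have rational real and imaginary parts, written in binary. **In each construction, the constant in $O(\cdot)$ is at most $2^{\operatorname{poly}(\ell)}$, where $\ell$ is the length of the input of that construction.** It does not depend on the number $k$ of copies or on the small parameter being chosen. Hence a sufficiently small parameter can always be taken to be a power of $1/2$ of polynomial bit length, independently of $k$.

**Definition 2.1.** Consider a DH representation $(J,R)$ of a stable matrix $A$. Let $S_i$ be the set of pairs $(\Delta_J,\Delta_R)$ with $\Delta_J^*=-\Delta_J$, $\Delta_R^*=\Delta_R$ and $R+\Delta_R\ge0$. Let $S_d$ be the subset on which $\Delta_R\le0$.

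For $\mathbb S\in\{S_i,S_d\}$, the *stability radius* $r^{\mathbb S}(J,R)$ is the infimum of $(\|\Delta_J\|^2+\|\Delta_R\|^2)^{1/2}$ over the pairs in $\mathbb S$ for which $J+\Delta_J-R-\Delta_R$ has an eigenvalue in $i\mathbb R$. The *optimal radii* are

$$
\rho^{\mathbb S}(A):=\sup\{r^{\mathbb S}(J,R):(J,R)\text{ satisfies (1.1)}\},\qquad 
\rho_\infty^{\mathbb S}(A):=\sup_{k\ge1}\rho^{\mathbb S}(A^{\oplus k}).
$$

Put $\kappa(x):=\|Rx\|^2/(x^*Rx)$, with $\kappa(x)=0$ if $Rx=0$. Note that $\|Rx\|\le\kappa(x)\|x\|$.

**Theorem 2.2** ([5, Sections 3.1 and 3.2], with $Q=I$). *For a DH representation of a stable matrix,*

$$
\begin{aligned}
r^{S_i}(J,R)^2&=\inf_{\omega\in\mathbb R,\ \|x\|=1}\ \big(\|Rx\|^2+\|(J-i\omega I)x\|^2\big),\\
r^{S_d}(J,R)^2&=\inf_{\omega\in\mathbb R,\ \|x\|=1}\ \big(\kappa(x)^2+\|(J-i\omega I)x\|^2\big).
\end{aligned}
$$

These formulas show that both radii are lower semicontinuous in $(J,R)$. Strict solutions of the Lyapunov inequality are dense among all solutions. So the optimal radii do not change if one requires $R>0$, as in the representations used in [5].

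**Remark 2.3.** Two further radii appear in [5]: the unstructured radius $r$, and the radius $r^S$ obtained by dropping the condition $R+\Delta_R\ge0$ from $S_i$. If $\mu<0$ is the spectral abscissa of $A$, their suprema over all representations are $|\mu|/\sqrt2$ and $|\mu|$.

For the upper bounds, take $\Delta_J-\Delta_R=|\mu|I$, split evenly or with $\Delta_J=0$. For the lower bounds, Lyapunov's theorem gives representations with $R\ge(|\mu|-\epsilon)I$ for every $\epsilon>0$. An eigenvector for an imaginary eigenvalue of the perturbed matrix satisfies $x^*Rx=\Re\, x^*(\Delta_J-\Delta_R)x$, which gives the claim. In particular, these two optimal values do not change when copies are added.

We use the following block version of the classical triangular model of a dissipative operator, see [10].

**Lemma 2.4.** *Consider a stable diagonal matrix $A$ with distinct eigenvalues $-a_\alpha+i\omega_\alpha$, listed in any order. Partition matrices into blocks according to the multiplicities, and put $\Omega=\operatorname{diag}(\omega_\alpha I)$. Up to unitary similarity, the DH representations of $A$ are exactly the pairs*

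$$
R=G^*G,\qquad J=i\Omega+K,\qquad G=[\sqrt{a_1}V_1\ \ \sqrt{a_2}V_2\ \ \cdots],\qquad K_{\alpha\beta}=\operatorname{sign}(\alpha-\beta)R_{\alpha\beta},
$$

*where $V_\alpha^*V_\alpha=I$. For every set $\mathcal I$ of blocks, the principal submatrices satisfy*

$$
\|R_{\mathcal I}\|,\ \|K_{\mathcal I}\|\le\sum_{\alpha\in\mathcal I}a_\alpha. \tag{2.2}
$$

*Proof.* Order the diagonal of $A$ accordingly and apply a QR decomposition to $T$. This shows that $J-R$ is unitarily similar to a block upper triangular matrix with diagonal blocks $(-a_\alpha+i\omega_\alpha)I$. Its Hermitian and skew-Hermitian parts have the stated form, with $G=R^{1/2}$.

Conversely, the stated form makes $J-R$ block upper triangular with these diagonal blocks. The blocks are distinct scalars, so $J-R$ is diagonalizable and similar to $A$. Finally, (2.2) follows from $\|R_{\alpha\beta}\|\le\sqrt{a_\alpha a_\beta}$. ∎

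With $F:=GG^*=\sum_\alpha a_\alpha V_\alpha V_\alpha^*$, we have

$$
x^*Rx=\|Gx\|^2,\qquad \|Rx\|^2=(Gx)^*F(Gx). \tag{2.3}
$$

Thus, when $Gx\neq0$, $\kappa(x)$ is the Rayleigh quotient of $F$ at $Gx$.

The next definition describes the problems that we encode. It extends the projective representations of graphs in [15].

**Definition 2.5.** A *projection system* is a list of inequalities

$$
\sum_{v=1}^m c_{jv}P_v\le c_{j0}I,\qquad j=1,\dots,q, \tag{2.4}
$$

with rational coefficients. An *$\varepsilon$-solution* is a family of projections with $\nu(\sum_vc_{jv}P_v-c_{j0}I)\le\varepsilon$ for all $j$. A *solution* is a $0$-solution.

The family is *of type $(N,k)$* if it acts on $\mathbb C^{Nk}$ and every $P_v$ has rank $k$. It is *free of size $k$* if it acts on $\mathbb C^k$, with no condition on the ranks. The system is *$N$-admissible* if $\sum_{v=1}^m c_{jv}\le Nc_{j0}$ for all $j$.

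For families of type $(N,k)$, the matrices $P_v^\circ:=P_v-I/N$ are traceless. An $N$-admissible system then takes the form

$$
\sum_{v=1}^m c_{jv}P_v^\circ\le\beta_jI,\qquad\beta_j\ge0. \tag{2.5}
$$

The last two results of this section are needed only for Theorem 4.4. A *game* consists of finite sets of questions and answers, a rational probability distribution $\operatorname{pr}$ on pairs of questions, and a set of rejected quadruples $(x,y,a,b)$. A *strategy* consists of projections $W_{xa}$ on some $\mathbb C^k$ with $\sum_aW_{xa}=I$ for each question $x$. Its *loss* is the sum of $\operatorname{pr}(x,y)\,\tau(W_{xa}W_{yb})$ over the rejected quadruples.

**Theorem 2.6** ([13]; in this form [9, Theorem 1.1]). *From a Turing machine one can compute a game with the following properties. If the machine halts, some strategy has loss $0$. If it does not halt, every strategy has loss at least $1/2$.*

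**Lemma 2.7** ([16, Theorem C]). *Let $W_1,\dots,W_r$ be projections on $\mathbb C^k$ with $\|\sum_aW_a-I\|_2\le\delta<1$. Then there are projections $\hat W_a$ on $\mathbb C^k$ with $\sum_a\hat W_a=I$ and $\sum_a\|W_a-\hat W_a\|_2^2\le Cr^2\delta$, where $C$ is an absolute constant.*

## 3 Encoding of projection systems in the spectrum of a diagonal matrix

This section proves our main result. One matrix $A$ serves for all $k$ at once.

**Theorem 3.1.** *Let $\mathbb S\in\{S_i,S_d\}$ and $N\in\{2,3\}$. Consider an $N$-admissible projection system and a rational $\varepsilon\in(0,1)$. One can compute in polynomial time a stable complex diagonal matrix $A$, with eigenvalue multiplicities at most $N$, and a rational $\theta\in(0,1/2)$ such that the following hold for every $k\ge1$.*

*(a) If the system has a solution of type $(N,k)$, then $\rho^{\mathbb S}(A^{\oplus k})\ge\theta-\theta^8$.*

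*(b) If the system has no $\varepsilon$-solution of type $(N,k)$, then $\rho^{\mathbb S}(A^{\oplus k})\le\theta-2\theta^8$.*

The stability radius near a weakly damped eigenvalue depends on the other eigenvalues through the inverse squares of their frequency differences. We therefore first reduce to systems with coefficients of this form. Throughout the section, all solutions and $\varepsilon$-solutions are of type $(N,k)$.

### 3.1 Reduction to inverse-square coefficients

An *inverse-square system* has the form

$$
\Theta(y_j)\le\beta_jI,\qquad \Theta(y):=\sum_l\frac{w_l}{(y-\xi_l)^2}P_l^\circ, \tag{3.1}
$$

where the data are rational, $w_l\ne0$, $\beta_j\ge0$, and the points $\xi_l,y_j$ are all distinct. A solution is *balanced* if $\sum_lw_lP_l^\circ=0$.

**Lemma 3.2.** *From a system (2.5) and a rational $\varepsilon\in(0,1)$, one can compute in polynomial time an inverse-square system with the following properties for every $k$.*

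*(a) If (2.5) has a solution, then the new system has a balanced solution.*

*(b) If the new system has an $\varepsilon/2$-solution, then (2.5) has an $\varepsilon$-solution.*

*Proof.* Each unknown is replaced by a tight cluster of unknowns. Inequalities placed inside a cluster force its members to agree, and inequalities placed outside reproduce (2.5).

*An interpolation estimate.* Let $p=2q+2$ and $\pi(t)=\prod_{l=1}^p(t-l)$. For $i=1,\dots,p-1$, let $t_i\in(i,i+1)$ be the zero of $\pi'$. Since $\sum_l(t_i-l)^{-1}=0$, each $t_i$ has distance at least $1/(2p)$ from the integers. We claim that matrices $Z_1=0,Z_2,\dots,Z_p$ satisfy

$$
\max_l\|Z_l\|_1=O\Big(\max_i\Big\|\sum_l\frac{Z_l}{(t_i-l)^2}\Big\|_1\Big). \tag{3.2}
$$

Indeed, $g(t)=\pi(t)\sum_lZ_l/(t-l)$ is a matrix polynomial of degree at most $p-1$, and

$$
g(l)=\pi'(l)Z_l,\qquad g'(t_i)=-\pi(t_i)\sum_l\frac{Z_l}{(t_i-l)^2}.
$$

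The $p-1$ nodes $t_i$ are at least $1/p$ apart. Lagrange interpolation therefore bounds $\|g'\|_1$ on $[1,p]$ by the right-hand side of (3.2). The claim follows by integration, because $g(1)=0$ and $|\pi'(l)|\ge1$.

*The weights.* Let $d\in(0,1/(4p))$ be small. For $v=1,\dots,m$ and $l=1,\dots,p$, put $\xi_{vl}=v+dl$ and $\pi_v(y)=\prod_l(y-\xi_{vl})$. Let $h_v$ be the polynomial of degree at most $2q$ with

$$
h_v(v)=1,\qquad h_v(-j)=0,\qquad h_v'(-j)=-c_{jv}\pi_v(-j)\qquad(j=1,\dots,q).
$$

Its coefficients are $O(1)$, so $h_v=1+O(d)$ on $[v,v+dp]$. The numbers $w_{vl}=h_v(\xi_{vl})/\pi_v'(\xi_{vl})$ are therefore nonzero. Partial fractions give

$$
\phi_v(y):=\sum_l\frac{w_{vl}}{(y-\xi_{vl})^2}=-\Big(\frac{h_v}{\pi_v}\Big)'(y),\qquad \phi_v(-j)=c_{jv},\qquad \sum_lw_{vl}=0, \tag{3.3}
$$

where the last identity uses $\deg h_v\le p-2$. The first identity shows that $\phi_v=O(1)$ on $[u,u+dp]$ for every $u\in\{1,\dots,m\}$ with $u\ne v$.

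*The points inside the clusters.* On $I_i=[i+\frac1{4p},\,i+1-\frac1{4p}]$ we have

$$
d^{p+1}\pi(t)\,\phi_v(v+dt)=h_v(v+dt)\frac{\pi'(t)}{\pi(t)}-d\,h_v'(v+dt)=\frac{\pi'(t)}{\pi(t)}+O(d). \tag{3.4}
$$

The function $\pi'/\pi$ vanishes at $t_i$ and has derivative at most $-1$ on $I_i$. Hence $\phi_v(v+dt)$ changes sign on $I_i$ when $d$ is small. Its derivative with respect to $t$ is $O(d^{-p-1})$ there.

Bisection therefore finds, in polynomial time, a rational $t_{vi}\in I_i$ such that $\zeta_{vi}=v+dt_{vi}$ satisfies $|\phi_v(\zeta_{vi})|\le1$. By (3.4), $t_{vi}=t_i+O(d)$. Replacing $t_i$ by $t_{vi}$ changes the right-hand side of (3.2) by $O(d)\max_l\|Z_l\|_1$. For small $d$ this term can be absorbed, so (3.2) also holds with the nodes $t_{vi}$.

Put $M=\max_{v,i}\sum_u|\phi_u(\zeta_{vi})|$, so that $M=O(1)$. The new system has unknowns $P_{vl}$, weights $w_{vl}$ and points $\xi_{vl}$. Its inequalities are

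$$
\Theta(-j)\le\beta_jI,\qquad\Theta(\zeta_{vi})\le MI\qquad\text{for all }j,v,i.
$$

*Proof of (a).* Take $P_{vl}=P_v$. Then $\Theta(y)=\sum_v\phi_v(y)P_v^\circ$. By (3.3) and the choice of $M$, this is a balanced solution.

*Proof of (b).* Given an $\varepsilon/2$-solution, put $P_v=P_{v1}$, $Z_{vl}=w_{vl}(P_{vl}-P_v)$ and $z=\max_{v,l}\|Z_{vl}\|_1$. Then

$$
\Theta(y)=\sum_v\phi_v(y)P_v^\circ+\sum_{v,l}\frac{Z_{vl}}{(y-\xi_{vl})^2}. \tag{3.5}
$$

Since $\Theta(\zeta_{vi})$ is traceless, $\|\Theta(\zeta_{vi})\|_1\le2(M+1)$. Different clusters are at least $1/2$ apart. Evaluating (3.5) at $\zeta_{vi}$ thus gives

$$
d^{-2}\Big\|\sum_l\frac{Z_{vl}}{(t_{vi}-l)^2}\Big\|_1\le3M+2+4mpz.
$$

By (3.2), $z=O(d^2)(1+z)$, and so $z=O(d^2)$ for small $d$. Evaluating (3.5) at $-j$ now yields

$$
\nu\Big(\sum_vc_{jv}P_v^\circ-\beta_jI\Big)\le\frac\varepsilon2+mpz\le\varepsilon
$$

for small $d$. ∎

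### 3.2 The diagonal matrix

Fix an inverse-square system (3.1) and a rational $\eta>0$. These are the input for the rest of the section. Put $D=Nk$.

We first remove the signs of the weights. If $w_l>0$, let $n_l=1$ and $\Pi_l=P_l$. If $w_l<0$, let $n_l=N-1$ and $\Pi_l=I-P_l$. Then $\Pi_l$ ranges over the projections of rank $n_lk$ on $\mathbb C^D$, and

$$
\Theta(y_j)-\beta_jI=\Phi_j-b_jI,\qquad \Phi_j:=\sum_l\frac{|w_l|\,\Pi_l}{(y_j-\xi_l)^2},\qquad b_j:=\beta_j+\sum_l\frac{|w_l|\,n_l}{N(y_j-\xi_l)^2}. \tag{3.6}
$$

For a small rational $\theta>0$, set

$$
L=\theta^{-17},\qquad \sigma=\begin{cases}\theta^{-4}&\text{if }\mathbb S=S_i,\\ \theta&\text{if }\mathbb S=S_d.\end{cases}
$$

Let $A$ be the diagonal matrix with the following four kinds of eigenvalues $-a_\alpha+i\omega_\alpha$, in this order.

| Kind | $a_\alpha$ | $\omega_\alpha$ | Multiplicity $n_\alpha$ |
|---|---|---|---|
| source $l$ | $\theta^2\lvert w_l\rvert$ | $\xi_l$ | $n_l$ |
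| probe $j$ | $\theta^4(b_j+\eta)$ | $y_j$ | $N$ |
| gauge | $\theta^6$ | $L$ | $N$ |
| ballast | $s$ | $2L$ | $N$ |

Here $s$ is determined by $\sum_\alpha n_\alpha a_\alpha=N\sigma$, so $s=\sigma-O(\theta^2)\ge\theta/2$.

The sources carry the unknown projections, and each probe tests one inequality. The ballast supplies most of the dissipation. The gauge forces $F$ to be concentrated on a subspace of dimension $D$.

Let $\mathcal L$ be the set of source and probe blocks. By Lemma 2.4, every representation of $A^{\oplus k}$ satisfies

$$
\operatorname{tr}F=D\sigma,\qquad\|K\|,\ \|G\|^2=O(\theta^{-4}),\qquad\|K_{\mathcal L}\|,\ \|R_{\mathcal L}\|=O(\theta^2). \tag{3.7}
$$

### 3.3 A robust representation from a solution

**Lemma 3.3.** *If (3.1) has a balanced solution and $\theta$ is sufficiently small, then $\rho^{\mathbb S}(A^{\oplus k})\ge\theta-\theta^8$.*

*Proof.* In Lemma 2.4, choose $V_l$ with $V_lV_l^*=\Pi_l$ for the sources, and $V_\alpha=I_D$ for all other blocks. Since the solution is balanced, $\sum_l|w_l|\Pi_l$ is a multiple of the identity. So is $F$, and (3.7) gives $F=\sigma I_D$.

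We show that, for all unit vectors $x$ and all real $\omega$,

$$
\Gamma(x,\omega):=\big(\theta^{-4}\|Gx\|^2+\|(J-i\omega I)x\|^2\big)^{1/2}\ge\theta-O(\theta^9). \tag{3.8}
$$

This suffices by Theorem 2.2 and (2.3). If $\mathbb S=S_i$, then $\Gamma^2$ is the function being minimized. If $\mathbb S=S_d$, then $\kappa(x)=\theta$ when $Gx\ne0$, and the function being minimized equals $\Gamma^2$ when $Gx=0$.

To prove (3.8), we may assume $\Gamma(x,\omega)\le\theta$. Then $\|(\Omega-\omega I)x\|=O(\theta^{-4})$ by (3.7).

Divide the blocks into three groups: $\mathcal L$, the gauge and the ballast. Frequencies from different groups are at least $L/2$ apart. So there is a group $\mathcal I$ such that all frequencies outside it have distance at least $L/4$ from $\omega$. The component $x'$ of $x$ in this group satisfies $\|x-x'\|=O(\theta^{13})$. Keeping only the component of $(J-i\omega I)x$ in $\mathcal I$, and using (3.7), we get

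$$
\Gamma(x,\omega)\ge\big(\theta^{-4}\|Gx'\|^2+\|(J_{\mathcal I}-i\omega I)x'\|^2\big)^{1/2}-O(\theta^9).
$$

It remains to prove, for unit vectors $u$ supported on one group $\mathcal I$, that

$$
\theta^{-4}\|Gu\|^2+\|(J_{\mathcal I}-i\omega I)u\|^2\ge\theta^2. \tag{3.9}
$$

For the gauge and the ballast, this follows from $\|Gu\|^2\ge\theta^6$.

Suppose that (3.9) fails for $\mathcal I=\mathcal L$. Then

$$
\|Gu\|<\theta^3,\qquad\|(\Omega-\omega I)u\|\le\theta+O(\theta^2).
$$

Let $\omega_\alpha$ be a frequency of $\mathcal L$ nearest to $\omega$, and let $u_\alpha$ be the corresponding component of $u$. The frequencies in $\mathcal L$ are distinct and do not depend on $\theta$. Hence $\|u-u_\alpha\|=O(\theta)$ and $|\omega-\omega_\alpha|=O(\theta)$. It follows that

$$
\|(\Omega-\omega_\alpha I)u\|=\|(\Omega-\omega_\alpha I)(u-u_\alpha)\|\le\theta+O(\theta^2). \tag{3.10}
$$

If $\alpha$ is a source, then $\|Gu\|\ge\theta|w_\alpha|^{1/2}-O(\theta^2)$, which contradicts $\|Gu\|<\theta^3$.

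If $\alpha$ is the probe $j$, then

$$
Gu=\theta^2\sqrt{b_j+\eta}\;u_j+\theta\sum_l|w_l|^{1/2}V_lu_l+O(\theta^3).
$$

The block row with entries $|w_l|^{1/2}V_l/(y_j-\xi_l)$ has norm $\|\Phi_j\|^{1/2}\le\sqrt{b_j}$. By (3.10), the sum over $l$ therefore has norm at most $\sqrt{b_j}\,\theta+O(\theta^2)$. Together with $\|Gu\|<\theta^3$, this gives $\sqrt{b_j+\eta}\le\sqrt{b_j}+O(\theta)$, which is false for small $\theta$. ∎

### 3.4 An approximate solution from a robust representation

**Lemma 3.4.** *If $\theta$ is sufficiently small and $\rho^{\mathbb S}(A^{\oplus k})>\theta-2\theta^8$, then (3.1) has a $2\eta$-solution.*

*Proof.* Take a representation with $r^{\mathbb S}(J,R)>\theta-2\theta^8$, in the form of Lemma 2.4 with $G=R^{1/2}$. Let $f_1\ge f_2\ge\cdots$ be the eigenvalues of $F$, and fix corresponding orthonormal eigenvectors. Let $E$ be the projection onto the span of the first $D$ of them.

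*Step 1: the sources lie almost in the range of $E$.* Let $u$ be a vector in the gauge block. Then $Ku$ has no gauge component, so we can define

$$
z=i(\Omega-LI)^{-1}Ku,\qquad x=u+z,
$$

with the inverse taken on the other blocks. By (3.7), $\|z\|=O(\theta^{13})\|u\|$. Moreover, $(J-iLI)x=Kz$.

These vectors $x$ form a space of dimension $D$. Choose one of unit length such that $Gx$ is orthogonal to the first $D-1$ eigenvectors of $F$. Since $z\perp u$, we have $\|u\|\le1$. By (2.3) and (3.7),

$$
\kappa(x)\le f_D,\qquad\|Rx\|\le\sqrt{f_D}\,\big(\theta^3+O(\theta^{11})\big),\qquad\|(J-iLI)x\|=O(\theta^9).
$$

Apply Theorem 2.2. For $\mathbb S=S_d$ it gives $f_D\ge\theta-O(\theta^8)$, and for $\mathbb S=S_i$ it gives $f_D\ge\theta^{-4}(1-O(\theta^7))$. In both cases $f_D\ge\sigma-O(\theta^3)$. Hence

$$
\operatorname{tr}((I-E)F)\le D\sigma-Df_D=O(\theta^3)D.
$$

Since $F\ge\theta^2|w_l|V_lV_l^*$, every source satisfies

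$$
\operatorname{tr}\big((I-E)V_lV_l^*\big)=O(\theta)D. \tag{3.11}
$$

*Step 2: the probes enforce the inequalities.* The ballast term of $F$ has rank $D$, and the sum of the other terms has norm $O(\theta^2)$. Thus $f_{D+1}=O(\theta^2)$.

Let $x$ be supported on $\mathcal L$ with $EGx=0$. Then $\kappa(x)=O(\theta^2)$, and so $\|Rx\|=O(\theta^2)\|x\|$. The matrix $J-R$ is block upper triangular and the blocks of $\mathcal L$ come first. Therefore

$$
Jx=i\Omega x+(K_{\mathcal L}-R_{\mathcal L})x+Rx.
$$

Now use (3.7), Theorem 2.2 and $r^{S_d}(J,R)\ge r^{\mathbb S}(J,R)$. For all such $x$ and all real $\omega$, we obtain

$$
\|(\Omega-\omega I)x\|\ge\theta(1-O(\theta))\|x\|. \tag{3.12}
$$

Fix a probe $j$. If $EV_j$ had a nonzero null vector, then (3.12) would fail with $\omega=y_j$. So $EV_j$ is a bijective contraction from $\mathbb C^D$ onto $\operatorname{ran}E$. On $\operatorname{ran}E$, define

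$$
B_l=EV_lV_l^*E,\qquad\Psi_j=\sum_l\frac{|w_l|B_l}{(y_j-\xi_l)^2}.
$$

Let $e$ be a unit eigenvector of $\Psi_j$ for the eigenvalue $\psi=\|\Psi_j\|$. Define $x$ by

$$
x_l=\theta\,\frac{|w_l|^{1/2}V_l^*e}{(y_j-\xi_l)^2}\quad\text{for the sources},\qquad x_j=-\frac{\psi}{\sqrt{b_j+\eta}}(EV_j)^{-1}e\quad\text{for the probe }j,
$$

and set all other components to zero. Then

$$
EGx=\theta^2(\Psi_je-\psi e)=0,\qquad\|(\Omega-y_jI)x\|^2=\theta^2\psi,\qquad\|x\|\ge\frac{\psi}{\sqrt{b_j+\eta}}.
$$

So (3.12) yields

$$
\|\Psi_j\|\le b_j+\eta+O(\theta). \tag{3.13}
$$

*Step 3: rounding.* Identify $\operatorname{ran}E$ with $\mathbb C^D$. We have $0\le B_l\le I$ and $\operatorname{rank}B_l\le n_lk$. Choose a projection $\Pi_l$ of rank $n_lk$ whose range contains that of $B_l$. Then $\Pi_l\ge B_l$, and (3.11) gives $\|\Pi_l-B_l\|_1=O(\theta)$.

For these projections, (3.13) implies

$$
\nu(\Phi_j-b_jI)\le\eta+O(\theta)\le2\eta
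$$

when $\theta$ is small. By (3.6), they define a $2\eta$-solution. ∎

*Proof of Theorem 3.1.* Apply Lemma 3.2, and then the construction of Section 3.2 with $\eta=\varepsilon/4$. Choose $\theta$ small enough for Lemmas 3.3 and 3.4, which give (a) and (b). The parameters $d$ and $\theta$ have polynomial bit length and do not depend on $k$, and the same holds for the entries of $A$. ∎

## 4 Lower bounds for the computation of optimal radii

We now apply Theorem 3.1 to particular projection systems. Every statement holds for both $\mathbb S=S_i$ and $\mathbb S=S_d$.

### 4.1 NP-hardness

For $N=2$, the matrices $X_v=2P_v-I$ are traceless reflections. An admissible system is a list of inequalities $\sum_vc_vX_v\le\beta I$ with $\beta\ge0$. For reflections $X,Y$ we have

$$
(3X\pm4Y)^2=25I\pm12(XY+YX). \tag{4.1}
$$

Hence anticommuting reflections satisfy

$$
\pm3X\pm4Y\le5I\qquad\text{for all four choices of signs}. \tag{4.2}
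$$

Consider the case $k=1$. The traceless Hermitian $2\times2$ matrices form a three-dimensional Euclidean space with inner product $\tau(XY)$. Its norm is the spectral norm, and its unit vectors are the traceless reflections. Moreover, $\nu(X-\beta I)=\frac12\max\{\|X\|-\beta,0\}$. By (4.1), an $\varepsilon$-solution of (4.2) of type $(2,1)$, with $\varepsilon\le1$, satisfies

$$
|\tau(XY)|\le\frac{(5+2\varepsilon)^2-25}{24}\le\varepsilon. \tag{4.3}
$$

**Theorem 4.1.** *Consider stable complex diagonal matrices $A$ with eigenvalue multiplicities at most two. Given $A$ and a rational $\gamma$, it is NP-hard to decide whether $\rho^{\mathbb S}(A)>\gamma$.*

*Proof.* We reduce from the NP-complete problem Partition [11]. It asks whether positive integers $g_1,\dots,g_m$ admit signs with $\sum_v\pm g_v=0$.

Use unknown reflections $Y_1,Y_2,X_1,\dots,X_m$. Impose (4.2) on the pair $(Y_1,Y_2)$ and on all pairs $(X_v,Y_1)$ and $(X_v,Y_2)$. Add the inequality $\sum_vg_vX_v\le0$. Put $g=\sum_vg_v$ and $\varepsilon=1/(4g)$.

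If suitable signs exist, take two Pauli matrices for $Y_1,Y_2$. For $X_v$, take the third Pauli matrix with the corresponding sign. This is a solution of type $(2,1)$.

Conversely, consider an $\varepsilon$-solution of type $(2,1)$, and let $U$ be a unit vector orthogonal to $Y_1$ and $Y_2$. By (4.3), the component of $X_v$ in the span of $Y_1,Y_2$ has squared length at most $2\varepsilon^2/(1-\varepsilon)\le4\varepsilon^2$. So $\tau(X_vU)$ is within $4\varepsilon^2$ of a sign $s_v$. Since $\|\sum_vg_vX_v\|\le2\varepsilon$, we get

$$
\Big|\sum_vs_vg_v\Big|\le2\varepsilon+4\varepsilon^2g<1.
$$

The sum is an integer, and therefore it vanishes. Now apply Theorem 3.1 with $k=1$ and put $\gamma=\theta-2\theta^8$. ∎

In particular, unless P = NP, no method computes $\rho^{\mathbb S}(A)$ to accuracy $\delta$ in time polynomial in the input length and $\log(1/\delta)$. This excludes an analogue of the bisection method of [18] with a polynomial-time test in each step.

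### 4.2 Identical copies of a system

**Theorem 4.2.** *There is a stable complex diagonal matrix $A$, with eigenvalue multiplicities at most two, such that $\rho^{\mathbb S}(A\oplus A)>\rho^{\mathbb S}(A)$.*

*Proof.* Impose (4.2) on every pair among four unknown reflections, and take $\varepsilon=1/4$. If $\mathsf X,\mathsf Y,\mathsf Z$ are the Pauli matrices, then

$$
\mathsf X\otimes\mathsf X,\qquad\mathsf X\otimes\mathsf Y,\qquad\mathsf X\otimes\mathsf Z,\qquad\mathsf Z\otimes I
$$

are traceless and anticommute. So they form a solution of type $(2,2)$.

By (4.3), an $\varepsilon$-solution of type $(2,1)$ would consist of four vectors in a three-dimensional space with a strictly diagonally dominant Gram matrix. This is impossible. Theorem 3.1 gives

$$
\rho^{\mathbb S}(A)\le\theta-2\theta^8<\theta-\theta^8\le\rho^{\mathbb S}(A\oplus A).\qquad∎
$$

For the remaining results we remove the rank condition. We use the triangular prism, which appears for orthogonal representations of graphs in [20] and as a way of enforcing commutation in [12].

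**Lemma 4.3.** *From a projection system and a rational $\varepsilon>0$, one can compute in polynomial time a $3$-admissible system and a rational $\delta\in(0,1)$ such that the following hold for every $k$.*

*(a) A free solution of size $k$ of the given system yields a solution of type $(3,k)$ of the new system.*

*(b) A $\delta$-solution of type $(3,k)$ of the new system yields a free $\varepsilon$-solution of size $k$ of the given system.*

*Proof.* Write the given system as $\sum_{v=1}^mc_{jv}W_v\le c_{j0}I$. The new unknowns are $E_a$ and $P_{va}$, for $a=0,1,2$. For all $v$ and all $a\ne b$, impose

$$
E_a+E_b\le I,\qquad P_{va}+P_{vb}\le I,\qquad E_a+P_{va}\le I. \tag{4.4}
$$

With $C_j=\sum_{v=0}^m|c_{jv}|$, impose also

$$
\sum_{v=1}^mc_{jv}P_{v2}-c_{j0}E_0\le C_j(I-E_0). \tag{4.5}
$$

This system is $3$-admissible.

For (a), let $E_0,E_1,E_2$ be the coordinate projections of $\mathbb C^k\oplus\mathbb C^k\oplus\mathbb C^k$, and put

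$$
P_{v0}=0\oplus W_v\oplus(I-W_v),\qquad P_{v1}=(I-W_v)\oplus0\oplus W_v,\qquad P_{v2}=W_v\oplus(I-W_v)\oplus0.
$$

These projections have rank $k$, and (4.4) and (4.5) hold in each summand.

For (b), write $X\approx Y$ if $\|X-Y\|_2=O(\sqrt\delta)$. By (2.1), the product of each pair in (4.4) is $\approx0$. Three projections of normalized trace $1/3$ satisfy $\|\sum_aP_a-I\|_2^2=\sum_{a\ne b}\tau(P_aP_b)$. Hence $\sum_aE_a\approx I$ and $\sum_aP_{va}\approx I$. It follows that

$$
(I-E_0)P_{v2}E_0\approx E_1P_{v2}E_0\approx E_1(P_{v0}+P_{v1}+P_{v2})E_0\approx E_1E_0\approx0.
$$

Let $B_v=E_0P_{v2}E_0$, acting on $\operatorname{ran}E_0\cong\mathbb C^k$. Then $B_v-B_v^2=E_0P_{v2}(I-E_0)P_{v2}E_0$ has normalized trace $O(\delta)$. Round each eigenvalue of $B_v$ to the nearer of $0$ and $1$. This gives a projection $W_v$ with

$$
\|W_v-B_v\|_1\le2\tau(B_v-B_v^2)=O(\delta).
$$

Compressing (4.5) to $\operatorname{ran}E_0$ gives $\nu(\sum_vc_{jv}B_v-c_{j0}I)\le3\delta$. So the $W_v$ form a free $O(\delta)$-solution, and it remains to choose $\delta$ small. ∎

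Consequently, Theorem 3.1 also holds for free solutions of size $k$ of an arbitrary projection system, with eigenvalue multiplicities at most three.

**Theorem 4.4.** *Consider stable complex diagonal matrices $A$ with eigenvalue multiplicities at most three.*

*(a) Given $A$ and a rational $\gamma$, deciding whether $\rho_\infty^{\mathbb S}(A)>\gamma$ is equivalent to the halting problem.*

*(b) No algorithm, given $A$ and a rational $\delta>0$, computes $\rho_\infty^{\mathbb S}(A)$ with error at most $\delta$.*

*(c) There is no computable function $k_0(A,\delta)$ such that $\max_{k\le k_0(A,\delta)}\rho^{\mathbb S}(A^{\oplus k})\ge\rho^{\mathbb S}_\infty(A)-\delta$ for all such $A$ and $\delta$.*

*Proof.* Given a Turing machine, take the game of Theorem 2.6. Form the projection system consisting of:

- the equations $\sum_aW_{xa}=I$, each written as two inequalities;
- the inequalities $W_{xa}+W_{yb}\le I$, for every rejected quadruple with $\operatorname{pr}(x,y)>0$.

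By (2.1), a strategy of loss zero is a free solution.

Conversely, consider a free $\varepsilon$-solution of any size. By (2.1), $\tau(W_{xa}W_{yb})\le\varepsilon$ for the quadruples above. The matrix $\sum_aW_{xa}-I$ has spectral norm $O(1)$ and $\|\cdot\|_1$-norm at most $2\varepsilon$, so its $\|\cdot\|_2$-norm is $O(\sqrt\varepsilon)$. Lemma 2.7 then gives a strategy of loss $O(\varepsilon^{1/4})$. Choose $\varepsilon$ so that this is less than $1/2$.

Lemma 4.3 and Theorem 3.1 now produce $A$ and $\theta$ with

$$
\rho^{\mathbb S}_\infty(A)\ge\theta-\theta^8\ \text{ if the machine halts},\qquad\rho^{\mathbb S}_\infty(A)\le\theta-2\theta^8\ \text{ otherwise}.
$$

This proves (b) and one direction of (a).

For fixed $k$, the assertion $\rho^{\mathbb S}(A^{\oplus k})>\gamma$ is a first-order sentence over the real numbers, so it is decidable by the Tarski–Seidenberg theorem. A machine that tests $k=1,2,\dots$ in turn halts exactly when $\rho_\infty^{\mathbb S}(A)>\gamma$. This completes (a).

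The same test computes each $\rho^{\mathbb S}(A^{\oplus k})$ to any accuracy. A function as in (c) would therefore contradict (b). ∎

### 4.3 Approximation schemes

The gap in Theorem 4.1 may be exponentially small. This leaves open the possibility of a method whose cost is polynomial in the reciprocal of the accuracy. To exclude it, we use exponentially many copies. Pauli relations then provide the addresses of an exponentially long table, an idea from the theory of nonlocal games, see [13].

**Theorem 4.5.** *Suppose that an algorithm, given a stable complex diagonal matrix $A$ and a rational $\delta>0$, computes $\rho^{\mathbb S}(A)$ with relative error at most $\delta$, in time polynomial in the input length and $1/\delta$. Then EXP = NEXP.*

*Proof.* Deciding 3-colorability of a graph on $\{0,1\}^t$, whose adjacency relation is given by a Boolean circuit, is NEXP-complete [19].

From such a graph, build a circuit $\mathcal C$ of NAND gates with inputs $u,v\in\{0,1\}^t$ and $\chi,\chi'\in\{0,1\}^2$. It accepts exactly when:

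- $\chi$ and $\chi'$ both differ from $00$;
- $\chi=\chi'$ if $u=v$;
- $\chi\ne\chi'$ if $u$ and $v$ are adjacent.

The graph is 3-colorable if and only if there are functions $f,f'$ such that $\mathcal C$ accepts $(u,v,f(u),f'(v))$ for all $u,v$.

*The projection system.* Introduce a projection for each wire. For a gate with inputs $W,W'$ and output $W''$, impose

$$
W''\ge I-W,\qquad W''\ge I-W',\qquad W''\le2I-W-W'. \tag{4.6}
$$

Require the projection of the output wire to be at least $I$.

Associate with each projection $W$ the reflection $I-2W$. Let $Z_1,\dots,Z_{2t}$ be the reflections of the bits of $(u,v)$, and introduce further reflections $X_1,\dots,X_{2t}$. Require the following relations.

- $X_i$ and $Z_i$ anticommute, and all other pairs among these $4t$ reflections commute.
- The reflections of $\chi$ commute with all $Z_i$, and with the $X_i$ for $i>t$.
- The reflections of $\chi'$ commute with all $Z_i$, and with the $X_i$ for $i\le t$.

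Anticommutation is expressed by (4.2). Commutation of $X$ and $Y$ is expressed by a new reflection $U$ and the inequalities

$$
I+aX+bY+abU\ge0,\qquad a,b\in\{1,-1\}. \tag{4.7}
$$

If $X$ and $Y$ commute, these hold with $U=XY$.

Let $k=4^t$, and index a basis of $\mathbb C^k$ by the pairs $(u,v)$. A coloring gives a free solution of size $k$: let $X_i$ flip the $i$th bit, and let each wire be the diagonal matrix of its values.

*Approximate solutions give a coloring.* Consider a free $\varepsilon$-solution of size $k$, and put $\lambda=k\varepsilon$. Every inequality holds after adding $\lambda I$ to its larger side.

By (4.1), each required anticommutator has norm $O(\lambda)$. From (4.7) we obtain

$$
\pm(Y+aU)\le B_a:=(1+\lambda)I+aX.
$$

Hence $Y+aU=B_a^{1/2}C_aB_a^{1/2}$ with $\|C_a\|\le1$. With respect to the eigenspaces of $X$, the off-diagonal blocks of $Y+aU$ therefore have norm at most $\sqrt{\lambda(2+\lambda)}$. Averaging over $a$ gives $\|XY-YX\|=O(\sqrt\lambda)$.

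List the $X_i$ and $Z_i$ as $Y_1,\dots,Y_{4t}$, and write their required relations as $Y_aY_b=s_{ab}Y_bY_a$. We correct these reflections one at a time. Suppose that reflections $\hat Y_1,\dots,\hat Y_{b-1}$ satisfy their relations exactly and lie within distance $e$ of the originals. The maps

$$
Y\mapsto\tfrac12\big(Y+s_{ab}\hat Y_aY\hat Y_a\big),\qquad a<b, \tag{4.8}
$$

are commuting idempotent contractions. Applying all of them to $Y_b$ gives a Hermitian matrix $\bar Y$ that satisfies the required relations with $\hat Y_1,\dots,\hat Y_{b-1}$, and $\|\bar Y-Y_b\|\le b(e+O(\sqrt\lambda))$.

For small $\lambda$, the matrix $\bar Y$ is invertible. Then $\hat Y_b=\operatorname{sign}(\bar Y)$ is a reflection with the same relations, at most twice as far from $Y_b$. After $4t$ steps the error has grown by a factor $2^{\operatorname{poly}(t)}$, so it is still $O(\sqrt\lambda)$.

The $\hat X_i$ generate a transitive permutation of the $4^t$ joint eigenspaces of the $\hat Z_i$. Since $k=4^t$, these spaces are one-dimensional. We thus obtain an orthonormal basis indexed by $(u,v)$ in which $\hat Z_i$ reads the $i$th bit and $\hat X_i$ flips it.

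Now average each projection of $\chi$ as in (4.8), over all $\hat Z_i$ and over the $\hat X_i$ with $i>t$. The result is diagonal, its entries depend only on $u$, and it is within $O(\sqrt\lambda)$ of the original projection. Its entries are therefore within $O(\sqrt\lambda)$ of $\{0,1\}$. Rounding them defines $f(u)$. In the same way, $\chi'$ defines $f'(v)$.

For each $(u,v)$, the diagonal entries of the input projections are now within $O(\sqrt\lambda)$ of the bits of $(u,v,f(u),f'(v))$. The diagonal entries of all wires lie in $[0,1]$ and satisfy (4.6) up to $\lambda$. So each gate turns an error $e$ into an error of at most $2e+\lambda$, and the final error is $O(\sqrt\lambda)$. The output entry is at least $1-\lambda$. For small $\varepsilon$, the circuit therefore accepts for every $(u,v)$, and the graph is 3-colorable.

*Conclusion.* Lemma 4.3 and Theorem 3.1 produce $A$ and $\theta$ in polynomial time. An approximation of $\rho^{\mathbb S}(A^{\oplus k})$ with relative error $\theta^7/4$ decides whether the graph is 3-colorable. Both $\theta^{-7}$ and the length of $A^{\oplus k}$ are at most exponential in a polynomial of the circuit size. The assumed algorithm thus solves an NEXP-complete problem in exponential time. ∎

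## 5 Conclusions

The formulas of [5] evaluate the structure-preserving radii of a given DH representation. Under standard complexity assumptions, they cannot be extended to an efficient general method for maximizing these radii to prescribed accuracy. For complex diagonal matrices, the optimal value is NP-hard to compute, and it has no fully polynomial approximation scheme unless EXP = NEXP. It can increase when identical copies of the system are added, and its supremum over the number of copies is uncomputable. By Remark 2.3, all of these phenomena disappear if the constraint $R+\Delta_R\ge0$ is dropped from $S_i$.

Our probes need repeated eigenvalues in order to test a matrix inequality in all directions. The proofs therefore do not decide whether NP-hardness persists for matrices with simple spectrum. They also do not address real matrices with real transformations, or approximation to a fixed relative accuracy.
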